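# Accuracy limits of invariant prediction models for MPC in the Koopman framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for Koopman-based model predictive control (MPC) often assume a finite invariant dictionary. We study how well a control-affine plant can be approximated by models with this property, with no bound on the size of the dictionary. For the inverted pendulum, and for smooth plants with generic Taylor coefficients up to order three, the best one-step error of such a model on the plant's state space has exact order $\Delta t\,\rho^3$. Here, the sampling period $\Delta t$ and the radius $\rho$ of the state and input constraints are small. In particular, plants with an invariant dictionary containing the state are nowhere dense in the uniform norm. For the pendulum, we then admit continuous-time models with $p$ states. For large $p$, their best error on a fixed time interval lies between $\exp(-p^{Cp})$ and $\exp(-2^{cp})$.

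## I. Introduction

Model predictive control (MPC) computes each control value by optimizing a predicted trajectory, so its guarantees depend on the accuracy of the prediction model. In the Koopman framework, this model can be a bilinear system for a finite dictionary of observables, learned by extended dynamic mode decomposition (EDMD). Worthmann, Strässer, Schaller, Berberich, and Allgöwer [1] combine the variant SafEDMD [2] with tightened constraints and terminal conditions. They obtain recursive feasibility and practical asymptotic stability as the one-step error $\varepsilon$ tends to zero. Their dictionary contains the state and, following [3], its span is assumed to be invariant under the dynamics.

Later work proves asymptotic stability for surrogates iterated in the state space [4], or reprojects each prediction onto the manifold of lifted states [5]. This leaves open how far exact invariance itself can be taken. The dictionary may be arbitrarily large, and bilinear systems approximate control-affine input-output maps on bounded time intervals [6]. One might therefore hope that every plant, including the pendulum simulated in [1], is close to one with an invariant dictionary.

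Known obstructions concern exact representation, see [7], [8] for linear lifts. Closest to our work, Katayama and Susuki [9] show that a bilinear lift forces the vector fields to generate a finite-dimensional Lie algebra. They find this condition to be nongeneric in a six-parameter planar family, and leave general plants and quantitative error bounds open. Their condition alone gives no error bound, since the Lie algebras of increasingly accurate models may have growing dimension.

In this article, we prove bounds that hold for all dictionary sizes at once.

- For the pendulum and for generic smooth plants, the best invariant model on the original state space has local one-step error of order $\Delta t\,\rho^3$ (Theorem 4.2). This order is attained with $\binom{n+3}{3}$ observables, and for the pendulum by the linearization.
- For the pendulum on a fixed time interval, no fixed number of auxiliary states yields arbitrary accuracy. Accuracy $\varepsilon$ is attainable with $O(\log\log(1/\varepsilon))$ states, which is optimal up to a factor of order $\log\log\log(1/\varepsilon)$ (Theorem 5.2).

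The lower bounds steer several copies of the plant with one input, an idea from ensemble control [10]. The first also uses an analogue of the bound of Freitag and Moosa [11] on generic multiple transitivity of algebraic groups. The second follows a chain of subgroups, as in Krener's cascade decomposition [12]. For cascades of commuting linear layers, Heo et al. [13] obtain a short-time error that is doubly exponential in the depth, with growing width, and a lower bound for one layer. We count all states and allow arbitrary Lie algebras.

Section II defines invariant models, and Section III derives an obstruction to simultaneous steering. Section IV establishes the cubic order. Auxiliary states are treated in Section V, and Section VI concludes.

**Notation:** We write $[a:b]=\mathbb Z\cap[a,b]$. The closed ball of radius $r$ around $z$ is $\mathcal B_r(z)$, and $\mathcal B_r=\mathcal B_r(0)$. The unit vectors are $e_j$, and $[V,W]=DW\,V-DV\,W$ for vector fields. The constants $c,C>0$ may change from line to line. They never depend on the model or its dictionary.

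## II. The Koopman framework and invariant models

We consider plants

$$\dot x=g_0(x)+\sum_{i=1}^m g_i(x)u_i \tag{1}$$

with $m\ge1$, $g_i\in\mathcal C^\infty(\mathbb R^n,\mathbb R^n)$, and $g_0(0)=0$. Solutions are denoted by $x(t;\hat x,u)$, and $f(x,u)=x(\Delta t;x,u)$ is the sampled map for a constant input. Our main example is the inverted pendulum

$$\dot x_1=x_2,\qquad \dot x_2=a\sin x_1-bx_2+u \tag{2}$$

with $a>0$ and $b\in\mathbb R$. The values in [1] are $a=9.81$ and $b=0.5$.

We impose the hypothesis of [1] on a model rather than on the plant. The model is a control-affine system with $\mathcal C^1$ vector fields $\tilde g_i$.

**Assumption 2.1 (Invariant dictionary).** There are linearly independent $\mathcal C^2$ observables $\Phi=(1,x^\top,\psi_{n+1},\dots,\psi_M)^\top$ whose span is invariant under composition with the flow for every constant input.

Differentiating at $t=0$ shows that this is equivalent to $D\Phi\,\tilde g_i=L_i\Phi$ for suitable matrices $L_i$. Then $z=\Phi(x)$ solves

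$$\dot z=\Big(L_0+\sum_{i=1}^m u_iL_i\Big)z, \tag{3}$$

and the model's solutions exist for all real times. Our first lower bound holds for a larger class of models.

**Definition 2.2 (Invariant model).** A continuous map $\tilde f:\mathcal B_\rho\times\mathcal B_\rho\to\mathbb R^n$ is an *invariant model* if

$$\Phi(\tilde f(x,u))=K_u\Phi(x)\qquad\text{whenever }\tilde f(x,u)\in\mathcal B_\rho \tag{4}$$

holds for some matrices $K_u$ that are real-analytic in $u$ and some map $\Phi:\mathcal B_\rho\to\mathbb R^D$, $D\in\mathbb N$, that is nonconstant on every neighborhood of the origin. The best achievable accuracy is

$$\varepsilon^\star(\rho,\Delta t)=\inf_{\tilde f\text{ invariant}}\ \max_{\|x\|,\|u\|\le\rho}\|f(x,u)-\tilde f(x,u)\|.$$

The map $\Phi$ need not be injective or continuous. By (3), the definition covers the sampled map of every system satisfying Assumption 2.1. It also covers every bilinear surrogate of the form used in [1] that maps lifted states to lifted states, i.e., for which reprojection has no effect.

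## III. Simultaneous steering with an invariant dictionary

We show that a suitably controllable invariant model cannot steer $n+2$ initial states independently. We start with a version of the classical dimension bound for primitive Lie algebras, which goes back to Lie and Morozov. We include a proof because Section V needs a hypothesis weaker than maximality. The standard Lie theory used here can be found in [14].

**Lemma 3.1.** *Let $\mathfrak m$ be a subalgebra of codimension $d\ge1$ in a finite-dimensional real or complex Lie algebra $\mathfrak g$. Suppose that every subspace of $\mathfrak m$ whose normalizer strictly contains $\mathfrak m$ is an ideal of $\mathfrak g$, as is the case for maximal $\mathfrak m$. Let $\mathfrak i$ be the largest ideal of $\mathfrak g$ contained in $\mathfrak m$. Then*

$$\dim\mathfrak g/\mathfrak i\le d(d+2).$$

*In the complex case, equality implies that $\mathfrak g/\mathfrak i$ is semisimple and equals $\mathfrak k+\mathfrak m/\mathfrak i$ for a compact real form $\mathfrak k$.*

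*Proof.* Passing to the quotient, we assume $\mathfrak i=0$.

Suppose that $\mathfrak g$ has an abelian ideal $\mathfrak a\ne0$. Then $\mathfrak a\not\subseteq\mathfrak m$. The centralizer of $\mathfrak a$ in $\mathfrak m$ is normalized by $\mathfrak m+\mathfrak a$, so it is an ideal and vanishes. Hence $\mathfrak a\cap\mathfrak m=0$, and $\mathfrak m$ acts faithfully on $\mathfrak a$. This gives $\dim\mathfrak a\le d$ and $\dim\mathfrak g\le d^2+d$.

Otherwise, $\mathfrak g$ is semisimple. We now only use $\mathfrak i=0$, which persists under complexification, so let $\mathfrak g$ be complex. Choose a compact real form $\mathfrak k$ and a $\mathfrak k$-invariant Hermitian product on $\mathfrak g$. Write $\mathfrak k=\mathfrak l\oplus\mathfrak l'$ with $\mathfrak l=\mathfrak k\cap\mathfrak m$ and $[\mathfrak l,\mathfrak l']\subseteq\mathfrak l'$. Then $\dim_{\mathbb R}\mathfrak l'\le2d$, with equality only if $\mathfrak k+\mathfrak m=\mathfrak g$.

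The algebra $\mathfrak l$ acts on $\mathfrak g/\mathfrak m\cong\mathfrak m^\perp$ by skew-Hermitian maps. The kernel $\mathfrak n$ of this action satisfies $[\mathfrak n,\mathfrak l]\subseteq\mathfrak n$ and $[\mathfrak n,\mathfrak l']\subseteq\mathfrak l'\cap\mathfrak m=0$. Thus $\mathfrak n+\mathrm i\mathfrak n$ is an ideal of $\mathfrak g$ inside $\mathfrak m$, and $\mathfrak n=0$. Therefore $\dim_{\mathbb R}\mathfrak l\le d^2$, and $\dim_{\mathbb C}\mathfrak g=\dim_{\mathbb R}\mathfrak k\le d^2+2d$. ∎

The equality case corresponds to the projective group, cf. [11]. It cannot occur on an orbit of a linear action.

**Lemma 3.2.** *Let $G$ be the connected group of a real matrix Lie algebra $\mathfrak g$. Let $z_1,\dots,z_k$ lie in an orbit $Gz$ of dimension $d\ge1$. If $X\mapsto(Xz_1,\dots,Xz_k)$ has rank $dk$ on $\mathfrak g$, then $k\le d+1$.*

*Proof.* We complexify $\mathfrak g$, which preserves ranks. Let $\mathfrak h$ be the stabilizer of $z$. Let $\mathfrak m\supseteq\mathfrak h$ be a maximal proper subalgebra, of codimension $d'\le d$, and define $\mathfrak i$ as above. Write $z_j=\gamma_jz$ with $\gamma_j\in G$.

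The rank condition says that $\mathfrak g\to\bigoplus_j\mathfrak g/\gamma_j\mathfrak h\gamma_j^{-1}$ is onto. Hence so is $\mathfrak g/\mathfrak i\to\bigoplus_j\mathfrak g/\gamma_j\mathfrak m\gamma_j^{-1}$, and

$$kd'\le\dim\mathfrak g/\mathfrak i\le d'(d'+2).$$

Suppose $k\ge d+2$. Then $\mathfrak m=\mathfrak h$, and equality holds in Lemma 3.1. The ideal $\mathfrak i$ annihilates the $\mathfrak g$-module generated by $z$. By Weyl's unitary trick, $\mathfrak k$ acts on this module by skew-Hermitian maps for some inner product.

Now $\mathfrak kz=\mathfrak gz$ is a nonzero complex subspace on which $\operatorname{Re}\langle\cdot,z\rangle$ vanishes. It is therefore orthogonal to $z$. Choose $X,Y\in\mathfrak k$ with $Yz=\mathrm iXz\ne0$. Then $0=|\langle[X,Y]z,z\rangle|=2\|Xz\|^2$, a contradiction. ∎

The affine group attains $k=d+1$. Next, we transfer the bound to models satisfying (4).

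Let $\mathcal A$ and $\Theta$ be open balls in linear spaces of input sequences of fixed lengths. Let $r(\alpha)$ be the state reached by $\tilde f$ from the origin under $\alpha\in\mathcal A$. Let $h(\theta,x)$ be the state reached from $x$ under $\theta\in\Theta$.

**Proposition 3.3.** *Let $\tilde f$ be continuous and satisfy (4) with analytic $K_u$. Suppose that all inputs and states along the concatenations $(\alpha,\theta)$, started at the origin, lie in the interior of $\mathcal B_\rho$. Let $W$ be open, let $x^1,\dots,x^{n+2}\in W$, and assume that*

*(a) $W\subseteq r(\mathcal A)$ and $W\subseteq h(\theta,r(\mathcal A))$ for all $\theta\in\Theta$;*

*(b) the image of $\theta\mapsto(h(\theta,x^j))_j$ contains a nonempty open subset of $W^{n+2}$.*

*Then $\Phi$ is constant on $W$.*

*Proof.* We use two standard facts. An analytic map on a connected open set has maximal rank on a dense open subset. If the image of a smooth map contains a $j$-dimensional submanifold, then the map has rank at least $j$ somewhere. The latter follows from Sard's theorem after a linear projection to $\mathbb R^j$.

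Let $K_\alpha$ and $K_\theta$ be the products of the matrices $K_u$ along the sequences. The maps

$$\mathcal R(\alpha)=K_\alpha\Phi(0)=\Phi(r(\alpha)),\qquad \mathcal H(\theta,\alpha)=K_\theta\mathcal R(\alpha)=\Phi(h(\theta,r(\alpha)))$$

are analytic. Let $E=\operatorname{span}\mathcal R(\mathcal A)$, let $d$ be the maximal rank of $\mathcal R$, and put $k=n+2$. We suppose $d\ge1$ and derive a contradiction.

The map $\mathcal R$ is injective on some $d$-dimensional disc, and hence so is the continuous map $r$. Invariance of domain gives $d\le n$. For every nonempty open $O\subseteq W$, the set $r^{-1}(O)$ is nonempty and open. By analyticity, $\Phi(O)$ spans $E$ and contains a $d$-dimensional submanifold. This has three consequences.

1. By (a), $K_\theta E\supseteq\operatorname{span}\Phi(W)=E$. Thus $K_\theta$ restricts to an automorphism of $E$.
2. The rank of $\mathcal H$ is at most $d$ everywhere. Otherwise, it would exceed $d$ somewhere in the nonempty open set where $h(\theta,r(\alpha))\in W$. Then $\Phi(W)\subseteq\mathcal R(\mathcal A)$ would contain a submanifold of dimension $d+1$.
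3. By (b), the image of $\theta\mapsto(K_\theta\Phi(x^j))_j$ contains a product of $k$ submanifolds of dimension $d$. So this map has rank at least $dk$ at some $\theta^*$.

By items 2 and 3, the stacked matrix $(\partial_\theta\mathcal H(\theta^*,\alpha_j))_{j=1}^k$ has rank $dk$ on a dense open set $\mathcal G\subseteq\mathcal A^k$, and each block has rank $d$ there. Choose $\alpha^*$ at which both $\partial_\theta\mathcal H(\theta^*,\cdot)$ and $D\mathcal R$ have rank $d$. By item 1 and the constant rank theorem, $\mathcal H(\theta^*,\cdot)$ maps a neighborhood of $\alpha^*$ submersively onto a $d$-dimensional submanifold $S\subseteq E$.

Let $\mathfrak g$ be the Lie algebra of all $X\in\mathfrak{gl}(E)$ with $Xz\in T_zS$ for every $z\in S$. The maps $X_\nu=(\partial_{\theta_\nu}K_{\theta^*})(K_{\theta^*}|_E)^{-1}$ satisfy

$$X_\nu\mathcal H(\theta^*,\alpha)=\partial_{\theta_\nu}\mathcal H(\theta^*,\alpha).$$

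By item 2, they belong to $\mathfrak g$. At $z^*=\mathcal H(\theta^*,\alpha^*)$, the vectors $X_\nu z^*$ span $T_{z^*}S$. Hence the orbit of $z^*$ has dimension $d$ and contains a neighborhood of $z^*$ in $S$.

Choose $(\alpha_j)\in\mathcal G$ close to $(\alpha^*,\dots,\alpha^*)$. Lemma 3.2, applied to $z_j=\mathcal H(\theta^*,\alpha_j)$, yields the contradiction $n+2\le d+1\le n+1$. ∎

## IV. Analysis of the best accuracy and construction of a model of optimal order

We first specify the generic plants. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A=Dg_0(0)$.

**Definition 4.1 (Generic plant).** The plant (1) is *generic* if the following conditions hold.

(G1) $\sum_i\kappa_i\lambda_i\ne0$ for all $\kappa\in\mathbb Z^n$ with $0<\|\kappa\|_1\le6$.

In this case, the eigenvalues are simple. By Poincaré's normal form theorem, a unique real cubic change of coordinates $y=\chi(x)=x+O(\|x\|^2)$ turns the drift into $Ay+O(\|y\|^4)$.

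(G2) In these coordinates and in a complex eigenbasis of $A$, all Taylor coefficients of $g_1$ of order at most two are nonzero.

These conditions define an open dense set of Taylor coefficients up to order three. Indeed, (G1) is the nonvanishing of a nonzero polynomial in $A$. The coefficients in (G2) vary continuously, and for fixed $g_0$ each is a nonzero linear functional of the Taylor coefficients of $g_1$.

**Theorem 4.2 (Cubic order).** *Let the plant be generic or the pendulum (2). Then there are $c,C,\rho_0,\Delta t_0>0$ such that*

$$c\,\Delta t\,\rho^3\le\varepsilon^\star(\rho,\Delta t)\le C\,\Delta t\,\rho^3$$

*for all $\rho\in(0,\rho_0]$ and $\Delta t\in(0,\Delta t_0]$. The upper bound is achieved by a system satisfying Assumption 2.1 with at most $\binom{n+3}{3}$ observables. For the pendulum, it is achieved by the linearization, and one may take $\Delta t_0=1$.*

### A. Reduction of the lower bound to a rank condition

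Setting $u_2=\dots=u_m=0$ preserves Definition 2.2, so let $m=1$. We use $y=\chi(x)$ for a generic plant and $y=x$ for the pendulum. The scaling $y=\sigma\xi$, $u=\sigma v$ gives, uniformly on bounded sets,

$$\dot\xi=A\xi+B_0v+\sigma B_1\xi\,v+\sigma^2\big(A_3(\xi)+B_2(\xi)v\big)+O(\sigma^3). \tag{5}$$

Here, $B_2$ and $A_3$ are homogeneous of degree two and three, respectively.

For a hold time $\tau>0$ and $\theta\in\mathbb R^J$, let $v=\theta_j$ on $[(j-1)\tau,j\tau)$, and put $T=J\tau$. By variation of constants, the solution starting at $\xi$ satisfies

$$e^{-AT}\xi(T)=\xi+w(T)+\sigma(M_1\xi+w_1)+\sigma^2\big(M_2\xi+\Pi(\xi)+w_2\big)+O(\sigma^3). \tag{6}$$

The vectors $w_1,w_2$ do not depend on $\xi$, the matrix $M_2$ is homogeneous quadratic in $\theta$, and

$$w(t)=\int_0^te^{-As}B_0v\,\mathrm ds,\qquad M_1=\int_0^Te^{-At}B_1e^{At}v\,\mathrm dt,$$

$$\Pi(\xi)=\int_0^Te^{-At}(A_3+vB_2)\big(e^{At}(\xi+w(t))\big)\,\mathrm dt.$$

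Fix points $\xi^1,\dots,\xi^{n+2}$. For a vector field $V$, let $\operatorname{ev}V=(V(\xi^j))_j\in\mathcal Z=(\mathbb R^n)^{n+2}$. Let $\mathcal F_0$ consist of the constant fields, and let $\mathcal F_1$ be the span of the fields $e^{-At}B_1e^{At}\xi$, $t\in\mathbb R$.

Let $\pi_0$ and $\pi_0+\pi_1$ be the orthogonal projections onto $\operatorname{ev}\mathcal F_0$ and $\operatorname{ev}(\mathcal F_0+\mathcal F_1)$, and put $\pi_2=I-\pi_0-\pi_1$. We define the polynomial map

$$\Gamma_\tau(\theta)=\operatorname{ev}w(T)+\pi_1\operatorname{ev}(M_1\xi)+\pi_2\operatorname{ev}(M_2\xi+\Pi).$$

With the invertible map $\Lambda_\sigma=\pi_0+\sigma^{-1}\pi_1+\sigma^{-2}\pi_2$, the expansion (6) yields

$$\Lambda_\sigma\big(e^{-AT}\xi(T;\xi^j,\theta)-\xi^j\big)_j=\Gamma_\tau(\theta)+O(\sigma). \tag{7}$$

We call $\tau$ *regular* if $D\Gamma_\tau(\theta^0)$ is onto $\mathcal Z$ for some choice of $J$, of $\theta^0$, and of the points $\xi^j$.

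**Lemma 4.3.** *If every $\tau\in[\Delta t_0/2,\Delta t_0]$ is regular, then the lower bound of Theorem 4.2 holds.*

*Proof.* Every $\Delta t\le\Delta t_0$ has an integer multiple in this interval. By compactness, it suffices to treat those $\Delta t$ that have a multiple $\tau$ near a given regular $\tau_0$.

We use the following consequence of Brouwer's fixed point theorem. If a map has a continuous right inverse on $\mathcal B_{2\gamma}(z)$, then every continuous map within uniform distance $\gamma$ of it covers $\mathcal B_\gamma(z)$.

Let $\Theta$ be the open unit ball around $\theta^0$. Then $\Gamma_{\tau_0}|_\Theta$ has a continuous right inverse on some ball $\mathcal B_{2\gamma}(z)$. We restrict $\tau$ to a compact neighborhood of $\tau_0$ on which $\|\Gamma_\tau-\Gamma_{\tau_0}\|\le\gamma/2$ on $\Theta$ and the linear map $\theta\mapsto w(T)$ remains onto.

For the linear system (5) with $\sigma=0$, we make the following choices uniformly in $\tau$.

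- Let $W$ be an open ball around the origin such that $\frac12W$ contains all $\xi^j$ and all $\xi(T;\xi^j,\theta)$, $\theta\in\Theta$.
- Let the ball $\mathcal A\subseteq\mathbb R^J$ be so large that the affine maps $\alpha\mapsto\xi(T;0,\alpha)$ and $\alpha\mapsto\xi(T;\xi(T;0,\alpha),\theta)$, $\theta\in\Theta$, have continuous right inverses from $\overline{2W}$ to $\mathcal A$.
- Let $R$ be so large that all these inputs and trajectories lie in $\mathcal B_{R/2}$.

Put $\sigma=\rho/(2R)$. For small $\rho$, the ball $\mathcal B_R$ in scaled coordinates corresponds to a subset of the interior of $\mathcal B_\rho$.

Suppose that an invariant model has error at most $\delta\Delta t\,\sigma^3$ with $\delta\le1$. In scaled coordinates, its one-step error is at most $2\delta\Delta t\,\sigma^2$, and the sampled plant has Lipschitz constant $e^{C\Delta t}$ on $\mathcal B_R$. Over $2T/\Delta t$ steps, the model therefore stays within $C\delta\sigma^2$ of the plant, and within $C\sigma$ of the linear system.

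For small $\sigma$, the model's trajectories thus remain in $\mathcal B_R$, and its endpoints from the $\xi^j$ lie in $W$. Moreover, Brouwer's theorem gives condition (a) of Proposition 3.3.

Replacing the plant by the model changes the left-hand side of (7) by at most $C\delta$. If $\sigma$ and $\delta$ are small, the resulting map is within $\gamma$ of $\Gamma_{\tau_0}$ and covers a ball. This gives condition (b). Hence $\Phi$ is constant near the origin, contrary to Definition 2.2.

The thresholds for $\sigma$ and $\delta$ do not depend on $\Delta t$ or on the model. Consequently, $\varepsilon^\star\ge\delta(2R)^{-3}\Delta t\,\rho^3$. ∎

### B. Verification of the rank condition

**Lemma 4.4.** *For a generic plant, every sufficiently small $\tau>0$ is regular.*

*Proof.* Here $A_3=0$. Regarding $B_0$ and $B_1$ as a constant and a linear vector field, we have

$$D\Gamma_\tau(0)\theta=\int_0^Tv(t)\,\Xi(t)\,\mathrm dt,\qquad \Xi(t)=\sum_{i=0}^2\pi_i\operatorname{ev}\big(e^{-At}B_i(e^{At}\xi)\big).$$

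In an eigenbasis, the monomial field $\xi^\kappa e_l$ acquires the factor $e^{\omega t}$ with $\omega=\sum_i\kappa_i\lambda_i-\lambda_l$. By (G1), two such exponents agree only if the vectors $\kappa-e_l$ agree. In particular, fields of different degrees have different exponents.

Write $\Xi(t)=\sum_\omega e^{\omega t}\Xi_\omega$. If $\tau\max|\omega|<\pi$, then the numbers $e^{\omega\tau}$ are distinct and $\int_0^\tau e^{\omega t}\mathrm dt\ne0$. Let $J$ be the number of exponents. By Vandermonde's determinant, the complexified range of $D\Gamma_\tau(0)$ contains every $\Xi_\omega$.

Let $\mathcal F$ be the complex span of the parts of $B_0+B_1+B_2$ belonging to the individual exponents. Its constant and linear fields form the complexifications of $\mathcal F_0$, by (G2), and of $\mathcal F_1$. So it suffices to show that $\operatorname{ev}$ maps $\mathcal F$ onto $(\mathbb C^n)^{n+2}$. This is the nonvanishing of a polynomial in the points $\xi^j$, which we may check at complex points.

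If $\kappa_l=0$, then $\kappa-e_l$ determines $\kappa$ and $l$. By (G2), $\mathcal F$ therefore contains $\phi\,e_l$ for every polynomial $\phi$ of degree at most two that does not involve $\xi_l$.

- For $n\ge3$, these polynomials form a space of dimension $n(n+1)/2\ge n+2$ for each $l$. They interpolate arbitrary values at generic points.
- For $n=1$, the space $\mathcal F$ contains $1,\xi,\xi^2$, and any three distinct points suffice.
- For $n=2$, take the points $(j,j^2)$, $j\in[1:4]$. The fields above give the sequences $1,j^2,j^4$ in the first component and $1,j,j^2$ in the second. The exponents $0$ and $\lambda_1$ contribute $(c_1\xi_1,c_2\xi_2)$ and $(c_3\xi_1^2,c_4\xi_1\xi_2)$ with all $c_i\neq0$. These add $j$ to the first list and $j^3$ to the second. Both lists are then bases of $\mathbb C^4$, since generalized Vandermonde matrices with distinct positive nodes are invertible. ∎

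**Lemma 4.5.** *For the pendulum, every $\tau>0$ is regular.*

*Proof.* Here $B_0=e_2$, $B_1=B_2=0$, and $A_3(\xi)=-\frac a6\xi_1^3e_2$. Thus $\pi_1=0$ and $M_2=0$. The eigenvalues are real and distinct, so $\theta\mapsto w(T)$ is onto for $J\ge2$.

Write $l_t(\xi)=e_1^\top e^{At}\xi=e^{\lambda_1t}\zeta_1+e^{\lambda_2t}\zeta_2$ with independent linear forms $\zeta_1,\zeta_2$. The function $s(t)=l_t(w(t))$ solves $\ddot s+b\dot s-as=v$ from rest. With $\nabla^\perp=(-\partial_2,\partial_1)^\top$, we have $e^{-At}e_2=e^{bt}\nabla^\perp l_t$. Hence, up to a constant field and a term independent of $\theta$,

$$\Pi=-\frac a{24}\nabla^\perp\int_0^Te^{bt}\big(4s\,l_t^3+6s^2l_t^2\big)\,\mathrm dt. \tag{8}$$

Let $\beta\ge0$ be the convolution of the three functions $e^{\lambda t}\mathbf 1_{[0,\tau]}$, $\lambda\in\{0,\lambda_1,\lambda_2\}$. It is supported in $[0,3\tau]$, and $\ddot\beta+b\dot\beta-a\beta$ is constant on each hold interval. For $J=21$, we can thus realize

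$$s(t)=\sum_{j=0}^6\vartheta_j\,\beta(t-3j\tau),\qquad w(T)=0,$$

with $\theta$ linear in $\vartheta\in\mathbb R^7$.

In the integral in (8), the coefficients of $\zeta_1^i\zeta_2^{3-i}$ and $\zeta_1^i\zeta_2^{2-i}$ are positive multiples of $\sum_j\vartheta_j\mu_i^j$ and $\sum_j\vartheta_j^2\nu_i^j$, respectively, where

$$\mu_i=e^{3\tau(b+i\lambda_1+(3-i)\lambda_2)},\qquad \nu_i=e^{3\tau(b+i\lambda_1+(2-i)\lambda_2)}.$$

At $\vartheta=(0,0,0,0,1,1,1)$, the Jacobian of these seven coefficients is block triangular with invertible Vandermonde blocks. Therefore, variations preserving $w(T)$ produce $\pi_2\operatorname{ev}V$ for every divergence-free field $V$ of degree at most two.

It remains to show that such fields take arbitrary values at four suitable points. Choose $(0,0)$, $(1,0)$, $(2,0)$, $(0,1)$, and interpolate each component by $1,\xi_1,\xi_1^2,\xi_2$. The fields $\xi_1\xi_2e_1$, $\xi_1\xi_2e_2$, and $\xi_2(\xi_2-1)e_2$ vanish at these points. Their divergences $\xi_2$, $\xi_1$, and $2\xi_2-1$ span the affine functions, so they can be used to remove the divergence of the interpolant. ∎

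### C. Construction of the model

*Proof of Theorem 4.2.* Lemmas 4.3–4.5 give the lower bound. For the pendulum, the upper bound follows from $|\sin x_1-x_1|\le|x_1|^3/6$ and Gronwall's inequality.

For a generic plant, write $\chi^{-1}(y)=y+q(y)+O(\|y\|^3)$ with $q$ quadratic, and set

$$\Psi(y)=y+q(y)+k\|y\|^2y.$$

The symmetric part of $D\Psi(y)$ is at least $(1-C\|y\|+k\|y\|^2)I$, which is at least $I/2$ for large $k$. Then $\Psi$ is strongly monotone and hence a diffeomorphism of $\mathbb R^n$.

In the coordinates $y=\Psi^{-1}(x)$, the drift is $Ay+O(\|y\|^3)$. Replace it by $Ay$, and replace each input field by its affine part. This changes the right-hand side by $O(\rho^3)$ for $\|y\|\le C\rho$ and $\|u\|\le\rho$, and thus the sampled map by $O(\Delta t\,\rho^3)$. The polynomials in $y$ of degree at most three are invariant under the new system and contain $x=\Psi(y)$. ∎

**Corollary 4.6.** *Let $\mathbb X$ be a compact neighborhood of the origin. Among the tuples $(g_0,\dots,g_m)\in\mathcal C(\mathbb X,\mathbb R^n)^{m+1}$ with $g_0(0)=0$, the restrictions of systems satisfying Assumption 2.1 are nowhere dense. The pendulum is not in their closure.*

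*Proof.* Consider a generic plant or the pendulum, and fix small $\rho$ and $\Delta t$. If a model's vector fields are $\delta$-close to the plant's on $\mathbb X$, with $\delta$ small, then its one-step error is at most $C\delta\Delta t$. By Theorem 4.2, sufficiently close models violate Assumption 2.1. Finally, generic polynomial plants are dense. ∎

**Remark 4.7 (Constraint tightening).** The scheme in [1] tightens the terminal constraint by $\varepsilon\sum_{i<N}L_{\mathcal K}^i$ with $L_{\mathcal K}\ge1$. If the plant satisfies Assumption 2.1, then $\varepsilon=O(\Delta t^2)$ in the infinite-data limit [2].

For a plant in Theorem 4.2, one might instead use a surrogate that preserves lifted states. Alternatively, one might apply [1] to a nearby system satisfying Assumption 2.1 and add the mismatch to $\varepsilon$. In both cases, $\varepsilon\ge c\rho^3\Delta t$ whenever the constraint sets contain $\mathcal B_\rho$, with $\rho\le\rho_0$ and $\Delta t\le\Delta t_0$. The tightening is then at least $c\rho^3N\Delta t$. At a fixed prediction time $N\Delta t$, it cannot be removed by more data, faster sampling, or more observables.

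## V. Invariant models with auxiliary states

We now let the model have more states than the plant. Throughout this section, the plant is the pendulum (2). We fix $T>0$, a compact set $\mathbb X\ni0$, and a compact interval $\mathbb U$ containing $0$ and some $\bar u\ne0$.

**Definition 5.1 (Extended model).** An *extended model with $p$ states* consists of a system on $\mathbb R^p$ satisfying Assumption 2.1, an arbitrary initialization $\iota:\mathbb X\to\mathbb R^p$, and an arbitrary read-out $o:\mathbb R^p\to\mathbb R^2$. Its error is

$$\sup\big\|x(t;\hat x,u)-o\big(\tilde x(t;\iota(\hat x),u)\big)\big\|,$$

taken over $t\in[0,T]$, $\hat x\in\mathbb X$, and all piecewise constant $u$ with values in $\mathbb U$. The infimum of this error over all such models is $\varepsilon_p$.

The switching times are unrestricted, and a clock may be among the states.

**Theorem 5.2 (Auxiliary states).** *There are $c,C>0$ such that, for all sufficiently large $p$,*

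$$\exp(-p^{Cp})\le\varepsilon_p\le\exp(-2^{cp}).$$

Since $\varepsilon_p$ is nonincreasing, the least number $p(\varepsilon)$ of states needed for a small error $\varepsilon$ satisfies

$$c\,\frac{\log\log(1/\varepsilon)}{\log\log\log(1/\varepsilon)}\le p(\varepsilon)\le C\log\log(1/\varepsilon).$$

### A. Lower bound

We first quantify how independently the angles of $k$ pendula can be moved by one input.

**Lemma 5.3.** *Let $k\ge2$ and $0<\gamma\le1/k$. Let $x^1,\dots,x^k\in\mathcal B_1$ have first coordinates that are pairwise at least $\gamma$ apart. Then there are inputs $u_\theta$, $\theta\in[0,1]^k$, of duration at most $\gamma$, whose final angles $\mathcal X(\theta)\in\mathbb R^k$ satisfy*

$$\|\mathcal X(\theta)-\mathcal X(\theta')\|_\infty\ge\gamma^{Ck^2}\|\theta-\theta'\|_\infty.$$

*These inputs take a fixed sequence of values in $\{0,\bar u\}$, with hold times affine in $\theta$. The constant $C$ depends only on $a,b,\bar u$.*

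*Proof.* As $\gamma\le1/k\le1/2$, we absorb constants and powers of $k$ into powers of $\gamma$. Put $\bar g=g_0+\bar ue_2$. For a vector field $V$, let $\operatorname{ev}_1V=(e_1^\top V(x^i))_i\in\mathbb C^k$.

*Step 1: Brackets.* Let $U_j=e^{\mathrm ijx_1}e_2$. The identities

$$[e_2,g_0]=e_1-be_2,\qquad [e_1,g_0]=a\cos(x_1)e_2,\qquad [e_1,\cos(x_1)e_2]=-\sin(x_1)e_2$$

show that $U_1$ is a complex Lie polynomial in $g_0,\bar g$. Further,

$$Z_j:=[U_j,g_0]=e^{\mathrm ijx_1}\big(e_1-(b+\mathrm ijx_2)e_2\big),\qquad [Z_1,U_j]=\mathrm i(j+1)U_{j+1}.$$

The operator $\operatorname{ad}_{Z_1}$ is a fixed polynomial in $\operatorname{ad}_{g_0}$ and $\operatorname{ad}_{\bar g}$. Hence each $Z_j$, $j\in[1:k]$, is a combination of brackets

$$\operatorname{ad}_{V_1}\cdots\operatorname{ad}_{V_l}V_0,\qquad V_i\in\{g_0,\bar g\},\quad l\le Ck, \tag{9}$$

whose coefficients have absolute sum at most $C^k$.

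The vectors $\operatorname{ev}_1Z_j$ form a Vandermonde matrix whose nodes lie on the unit circle and are at least $\gamma/2$ apart. By Lagrange interpolation, its inverse has norm at most $\gamma^{-Ck}$. So for every unit vector $\omega\in\mathbb C^k$, some bracket $V$ of the form (9) satisfies $|\omega^*\operatorname{ev}_1V|\ge\gamma^{Ck}$.

*Step 2: Complex hold times.* Choose $\delta=\gamma^C$ so small that the following holds for the $O(k^2)$ flows composed below. For complex times of modulus at most $54\delta$ each, their composition, started in $\mathcal B_1$, is holomorphic and bounded by $2$. Moreover, the moduli of these times sum to at most $\gamma$.

Let $\varphi_s=e^{s_lV_l}\circ\dots\circ e^{s_1V_1}$. The bracket (9) is the derivative $\partial_{s_1}\cdots\partial_{s_l}$ at $s=0$ of the pullback $\varphi_s^*V_0$. By Cauchy's estimate, some $s$ with $\|s\|_\infty\le\delta$ satisfies $|\omega^*\operatorname{ev}_1\varphi_s^*V_0|\ge\gamma^{Ck}$.

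Apply this $k$ times, each time with $\omega$ orthogonal to the vectors already found. The resulting vectors $\operatorname{ev}_1\varphi_s^*V_0$ have a determinant of modulus at least $\gamma^{Ck^2}$.

Each pullback is the derivative at $t=0$ of $\varphi_s^{-1}\circ e^{tV_0}\circ\varphi_s$, and this map is the identity at $t=0$. Compose these $k$ maps, and regard all their $K\le Ck^2$ times as independent variables $t\in\mathbb C^K$. The Jacobian of the final angles then has a $k\times k$ minor $\mathcal J$ with

$$|\mathcal J(t^*)|\ge\gamma^{Ck^2}\qquad\text{for some }\|t^*\|_\infty\le\delta.$$

For $\|t\|_\infty\le27\delta$, Cauchy's estimate bounds the first two derivatives of the final angles by $\gamma^{-C}$. In particular, $|\mathcal J|\le\gamma^{-Ck}$ there.

*Step 3: Positive hold times.* For $z\in\mathbb C^K$ with $\|z\|_\infty\le1$, consider the holomorphic curve

$$t(w)=\delta\big(2\cdot\mathbf 1+(wz+w^{-1}\bar z)/2\big),\qquad 1\le|w|\le49.$$

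It satisfies $\|t(w)\|_\infty\le27\delta$, and $t(w)\in[\delta,3\delta]^K$ for $|w|=1$. Since $(7-1/7)/2>3$, we can choose $z$ such that $t(7)=t^*$. Hadamard's three-circles theorem gives

$$|\mathcal J(t^*)|^2\le\gamma^{-Ck}\max_{|w|=1}|\mathcal J(t(w))|.$$

Hence, at some point of $[\delta,3\delta]^K$, the corresponding block of the Jacobian has smallest singular value at least $\gamma^{Ck^2}$. Let its $k$ variables range over a cube of side $\gamma^{C'k^2}$ at that point. For large $C'$, the block varies on this cube by less than half its smallest singular value. Rescaling the cube to $[0,1]^k$ proves the claim. ∎

We also need a classical fact about fibers.

**Lemma 5.4.** *A continuous map from $[0,1]^k$ to a manifold of dimension less than $k$ is constant on some connected set that meets two opposite faces.*

*Proof.* Lebesgue's covering theorem [15] states that a finite open cover of $[0,1]^k$ of multiplicity at most $k$ has a member meeting two opposite faces. Cover the image by open sets of diameter at most $1/i$ with multiplicity at most $k$. Apply the theorem to a finite subcover formed by components of their preimages. As $i\to\infty$, the closures of the resulting components have a Hausdorff limit point, which is the required set. ∎

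*Proof of the lower bound in Theorem 5.2.* Let $p\ge2$ and $k=(p+1)^2$. Let $G$ be the connected Lie group generated by $L_0,L_1$ in (3), and put $z_0=\Phi(\iota(0))$. The orbit $Gz_0$ lies in the $p$-dimensional manifold $\Phi(\mathbb R^p)$. So the identity component $H$ of the stabilizer of $z_0$ has codimension at most $p$. Choose a maximal chain of closed connected subgroups

$$G=H_0\supsetneq H_1\supsetneq\dots\supsetneq H_\ell=H,\qquad \ell\le p.$$

The Lie algebras of $H_j$ and $H_{j+1}$ satisfy the hypothesis of Lemma 3.1, because the normalizer of a subspace is a closed subgroup. The group $N_j=\bigcap_{g\in H_j}gH_{j+1}g^{-1}$ is closed and normal in $H_j$. Its Lie algebra contains the ideal $\mathfrak i$ of that lemma. With $d=\dim H_j/H_{j+1}$, we obtain

$$\dim G/N_j\le(p-d)+d(d+2)<k. \tag{10}$$

Choose $T_0\le\min\{T,1\}$ such that the pendulum, started at the origin, stays in $\mathcal B_1$ up to time $T_0$. We construct sets $\mathcal U_j$ of inputs of duration at most $T_0/2+jT_0/(2k)$ with two properties.

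1. Their transition matrices for (3) lie in a single coset $Q_jH_j$.
2. The final angles of the pendulum, started at the origin, cover an interval of length $\eta_j\in(0,T_0/2]$.

For $j=0$, use the constant input $\bar u$ with all durations up to $T_0/2$. This gives some $\eta_0$ independent of $p$.

Given $\mathcal U_j$ with $j<\ell$, select $k$ of its inputs whose final angles are spaced by $\gamma=\eta_j/k$. Apply Lemma 5.3 to their endpoints, and let $K_\theta\in G$ be the transition matrix of $u_\theta$. By (10) and Lemma 5.4, the coset $K_\theta Q_jN_j$ is constant on a connected set $\mathcal C\subseteq[0,1]^k$ meeting two opposite faces.

By Lemma 5.3, the final angle of one of the $k$ pendula covers an interval of length $\eta_{j+1}=(\eta_j/k)^{Ck^2}$ as $\theta$ ranges over $\mathcal C$. Let $\mathcal U_{j+1}$ consist of the corresponding selected input followed by $u_\theta$, $\theta\in\mathcal C$. This adds at most $\gamma\le T_0/(2k)$ to the duration.

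The selected input has transition matrix $Q_jg$ with $g\in H_j$. Since $N_jg=gN_j$ and $N_j\subseteq H_{j+1}$, all matrices $K_\theta Q_jg$, $\theta\in\mathcal C$, lie in one coset of $H_{j+1}$. This completes the induction.

All inputs in $\mathcal U_\ell$ lead to the same lifted state $Q_\ell z_0$, and thus to the same prediction. Hence the error is at least $\eta_\ell/2$. Finally, the recursion gives

$$\log(k/\eta_\ell)\le(Ck^2+1)^p\log(k/\eta_0)\le p^{C'p}.\qquad∎$$

**Remark 5.5 (Non-invariant dictionaries).** The proof only uses $\dim Gz_0\le p$. It therefore applies to every continuous-time bilinear predictor (3), whether or not its dictionary is invariant. If such a predictor has small error $\varepsilon$ for the pendulum in the sense of Definition 5.1, then the orbit of its lifted origin has dimension at least $c\log\log(1/\varepsilon)/\log\log\log(1/\varepsilon)$.

### B. Construction of extended models

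*Proof of the upper bound in Theorem 5.2.* Consider triangular systems

$$\dot z_i=\phi_i(z_1,\dots,z_{i-1})+u\,\psi_i(z_1,\dots,z_{i-1}).$$

If $\phi_i,\psi_i$ are polynomials, assign to each $z_i$ a positive weight exceeding their weighted degrees. The polynomials whose weighted degree is at most the largest weight form an invariant dictionary, so Assumption 2.1 holds.

Continuous $\phi_i,\psi_i$ can be replaced by polynomials with an arbitrarily small uniform change of the trajectories from bounded initial sets. This follows from the Weierstrass theorem by induction on $i$. It thus suffices to construct a continuous triangular system. We use a Newton–Moser iteration, cf. [16], which updates an approximate trajectory together with an approximate fundamental matrix.

Let $\dot Y=Dg_0(x)Y$, $Y(0)=I$, along the true trajectory. For approximations with $x_j(0)=\hat x$ and $Y_j(0)=I$, where $j$ counts iterations, define the defects

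$$r_j=\dot x_j-g_0(x_j)-ue_2,\qquad R_j=\dot Y_j-Dg_0(x_j)Y_j.$$

Let $s_j$ be the supremum of $\|r_j\|+\|R_j\|$ over $t$, $\hat x$, and $u$. The derivatives $Dg_0$ and $D^2g_0$ are bounded. For small $s_j$, Gronwall's inequality therefore gives $\|x_j-x\|+\|Y_j-Y\|\le Cs_j$, and $Y_j^{\pm1}$ is bounded independently of $j$.

The Picard iterates for $(x,Y)$ form a triangular system, and their defects tend to zero uniformly. So a fixed number $p_1$ of states makes $s_0$ smaller than any prescribed constant.

Given $x_j,Y_j$, add six states $w\in\mathbb R^2$ and $\Omega\in\mathbb R^{2\times2}$, initialized at zero, by

$$\dot w=Y_j^{-1}r_j,\qquad x_{j+1}=x_j-Y_jw,$$

$$\dot\Omega=Y_j^{-1}\hat R_j,\qquad Y_{j+1}=Y_j(I-\Omega),$$

where $\hat R_j=\dot Y_j-Dg_0(x_{j+1})Y_j$. By induction, $x_j$ and $Y_j$ are polynomials in the earlier states. Their time derivatives are thus continuous in those states and affine in $u$. After extending $Y_j^{-1}$ continuously outside a compact set containing the attained values, the enlarged system is again triangular.

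Direct calculation gives

$$r_{j+1}=-R_jw+O(\|w\|^2),\qquad \hat R_j=R_j+O(\|w\|),\qquad R_{j+1}=-\hat R_j\Omega.$$

Hence $s_{j+1}\le Cs_j^2$ with $C$ independent of $j$. If $s_0$ is small and $Cs_0\le1/2$, then $Cs_j\le2^{-2^j}$. The read-out $x_j$ therefore has error at most $C2^{-2^j}$ with $p_1+6j$ states. ∎

## VI. Conclusions and outlook

We showed that the invariance hypothesis of [1] cannot, in general, be restored by a small change of the plant and a large dictionary. For generic plants and for the pendulum, invariant models on the original state space have optimal local order three. For the pendulum, auxiliary states overcome this limit, and their number must grow without bound, although only about doubly logarithmically in $1/\varepsilon$.

These bounds concern prediction accuracy and the resulting constraint tightening. They do not imply closed-loop instability, and they put no accuracy floor on surrogates that tolerate a lifted residual. Our constants are not explicit. Computing them for the pendulum, and closing the gap between $2^{cp}$ and $p^{Cp}$ in Theorem 5.2, remain open.
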